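# Sketched Dissipative Gradient Descent Ascent: A Memory–Rate Trade-off for Linear Methods with Bounded Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dissipative Gradient Descent Ascent (DGDA) method of Zheng, Loizou, You and Mallada damps the oscillations of Gradient Descent Ascent (GDA) by doubling its state. On a strongly monotone problem in $\mathbb R^d$ with condition number $\kappa$, the $d$ added states improve the rate from $1-\kappa^{-2}$ to $1-\Theta(\kappa^{-1})$. We ask what can be achieved with $r\le d$ added states. We study linear methods with time-varying, possibly random coefficients, whose mean-square rate holds from every starting time with a fixed leading constant $C\ge10$. For even $d$, $\kappa\ge2$, and a step size common to both players, the best rate on strongly convex-strongly concave quadratics is
$$1-\Theta\big(\max\{\kappa^{-2},\ \kappa^{-1}\sqrt{r/d}\}\big).$$
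The second term is attained by applying the friction to $r$ random coordinates. On affine strongly monotone operators with $d\ge\kappa^8$, arbitrary matrix step sizes gain at most a factor $O(\log\kappa)$. Finally, a nonlinear friction with $r+O(1)$ added states solves every strongly monotone Lipschitz equation to relative root-mean-square error $\varepsilon$ in $O(\kappa\sqrt{d/r}\,\log(2\kappa/\varepsilon))$ expected evaluations.

## I. Introduction

Simultaneous GDA handles rotation poorly. It diverges on bilinear games and needs order $\kappa^2$ iterations per digit on strongly convex-strongly concave (SCSC) problems. Extra-Gradient (EG) and Optimistic GDA (OGDA) reduce this to order $\kappa$ [3], [4], which is the optimal order [4], [5]. Building on the flow of [2], Zheng et al. [1] obtained a method of this speed from a control argument. GDA generates energy, and their DGDA method removes it through friction against a virtual copy of the iterate.

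The order of this rate cannot be improved, but its price might be. As noted in [1], DGDA carries twice the state of GDA, and EG and OGDA also store a second vector. This raises a question about reduced-order control: how fast can a method be if its dissipative component has only $r$ scalar states? To our knowledge, earlier lower bounds for these problems either allow unlimited memory or count whole stored vectors, so they do not resolve the range $0<r<d$.

Our lower bounds concern linear methods whose rate holds with a fixed leading constant (Definitions 1 and 2), for even $d$ and $\kappa\ge2$. The contributions are as follows.

*1. Reduced-order algorithms:* Friction on $r$ freshly sampled coordinates gives the rate $1-\sqrt{r/d}/(8\kappa)$ on affine problems. Thus one percent of the added memory costs a factor of ten in the iteration bound. A nonlinear variant has the same dependence on $r/d$ for nonlinear problems.

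*2. A matching lower bound:* GDA with a common step size and an $r$-state linear controller cannot beat the better of this rate and that of GDA by more than a constant factor, even on SCSC quadratics. Step sizes may be random, time-varying or negative. In this class, the speed of DGDA requires $r=\Omega(d)$.

*3. A lower bound for all matrix gains:* On affine strongly monotone operators with $d\ge\kappa^8$, the bound holds for every linear method up to a factor $\log\kappa$. Moreover, if $\kappa$ is fixed and $r=o(d)$, the exact rate of GDA is optimal as $d\to\infty$. By contrast, slingshot step sizes reach order $\kappa$ on two-player min-max problems with no added state [7]. For memoryless linear methods, the constant-factor gap between min-max problems and variational inequalities found in [8] therefore becomes $\kappa$ versus $\kappa^2$.

| Method or class | Added states | Problems | $1-\alpha$ |
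|---|---|---|---|
| GDA | $0$ | strongly monotone | $\kappa^{-2}$ |
| EG, OGDA, DGDA [1], [3] | $d$ | strongly monotone | $\Theta(\kappa^{-1})$ |
| Theorem 1 | $r$ | affine strongly monotone | $\kappa^{-1}\sqrt{r/d}\,/8$ |
| All of GDA type (Theorem 3) | $r$ | SCSC quadratic | $O(\Gamma)$ |
| All linear, $d\ge\kappa^8$ (Theorem 4) | $r$ | affine strongly monotone | $O(\Gamma\log\kappa)$ |

*Table I. Rates $\alpha$ for the squared error, with a fixed leading constant. Here $\Gamma=\max\{\kappa^{-2},\kappa^{-1}\sqrt{r/d}\}$. The last two rows are impossibility results.*

*Outline:* Section II defines the problems and methods. Section III presents the algorithms and compares them with earlier work. Section IV states the bounds, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

We seek the zero $z^*$ of an operator $F:\mathbb R^d\to\mathbb R^d$.

**Assumption 1** *(Strongly monotone and Lipschitz).* For some $0<\mu\le L$ and all $z,z'$,
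$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le L\|z-z'\|.$$

The condition number is $\kappa=L/\mu$. A smooth SCSC problem $\min_x\max_y f(x,y)$ satisfies Assumption 1 with $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. We take $x$ and $y$ of equal dimension when discussing such problems.

**Definition 1** *(Linear method).* A linear method of order $r\in\{0,\dots,d\}$ is a recursion
$$z_{k+1}=z_k-P_kF(z_k)+E_kw_k,\qquad w_{k+1}=B_kF(z_k)+D_kw_k,\tag{1}$$
where $w_k\in\mathbb R^r$. The real matrices $(P_k,E_k,B_k,D_k)_{k\ge0}$ may be random, with any joint law. This law may depend on $d,r,\mu,L$, but not on $F$. The method is of *GDA type* if there are real, possibly random, scalars $\eta_k$ with $\operatorname{rank}(P_k-\eta_kI)\le r$.

We write $p=r/d$. The order counts the problem-dependent numbers, other than $z_k$, that are carried from one evaluation of $F$ to the next. Coefficients are not counted. EG, OGDA, DGDA and heavy-ball momentum are of GDA type and order $d$. Alternating, block-coordinate and slingshot GDA have order zero, but are not of GDA type.

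As in [1], progress is measured by a quadratic energy of the full state,
$$V_k=\|z_k-z^*\|^2+\|w_k\|^2.$$

**Definition 2** *(Rate).* A linear method has rate $\alpha\in(0,1)$ with constant $C\ge1$ on a class of operators if
$$\mathbb E V_k\le C\alpha^{k-j}V_j\tag{2}$$
for every $F$ in the class, all $0\le j\le k$, and every deterministic state $(z_j,w_j)$ from which (1) is started at time $j$.

This is uniform exponential stability in mean square, and $C$ bounds the overshoot. A dissipation inequality $V_{k+1}\le\alpha V_k$, the type of certificate sought in [1], gives $C=1$. For example, GDA with step $\mu/L^2$ has rate $1-\kappa^{-2}$ with $C=1$.

## III. Sketched Dissipative Gradient Descent Ascent Algorithm

The DGDA update [1] is
$$z_{k+1}=z_k-\eta F(z_k)-\rho(z_k-\hat z_k),\qquad \hat z_{k+1}=\hat z_k-\rho(\hat z_k-z_k).$$
Take the recommended value $\rho=1/2$, and set $h=\eta/2$ and $w_k=(\hat z_k-z_k)/2$. The update becomes
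$$w_{k+1}=hF(z_k),\qquad z_{k+1}=z_k-hF(z_k)-w_{k+1}+w_k.\tag{3}$$
The friction displaces the iterate and returns the displacement one step later. Recursion (3) is also OGDA. This identity between an averaged update and OGDA appears in [6] for the golden ratio algorithm.

### A. Control Theory-Based Motivation

Friction on a fixed set of fewer than $d/2$ coordinates does not suffice. For $f(x,y)=x^Ty$, some pair $(x_i,y_i)$ would run plain GDA and diverge. We therefore move the friction at every step.

A heuristic energy balance indicates what to expect. On a fast rotation, a GDA step of size $h$ adds a fraction $(hL)^2$ of the energy. If the energy is spread evenly over $d$ directions, a controller acting on $r$ of them can remove a fraction of about $p$. Stability then requires $hL\lesssim\sqrt p$, so slow modes contract by at most $h\mu\lesssim\sqrt p/\kappa$ per step.

### B. Sketched DGDA Algorithms

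Let $1\le r\le d$. Let $S_k\in\mathbb R^{r\times d}$, for $k\ge-1$, select independent, uniformly random sets of $r$ coordinates.

**Sketched DGDA:**
$$w_{k+1}=\frac hp\,S_kF(z_k),\qquad z_{k+1}=z_k-hF(z_k)-S_k^Tw_{k+1}+S_{k-1}^Tw_k.\tag{4}$$

This method is of GDA type and order $r$. For $r=d$ it reduces to (3).

The analysis of (4) uses the fact that an affine operator commutes with averaging over the sketch. For nonlinear operators we use a friction of prescribed magnitude, as in dry friction. Let $G_k\in\mathbb R^{r\times d}$ have independent $\mathcal N(0,1/d)$ entries, and let $\delta_0=\|F(z_0)\|/L$.

**Dry-friction DGDA:**
$$\begin{aligned}
w_k&=\frac{G_kF(z_k)}{\|G_kF(z_k)\|},\qquad \eta_k=\frac{\sqrt p}{4}\,\frac{\delta_k}{\|F(z_k)\|+L\delta_k},\\
z_{k+1/2}&=z_k-\delta_kG_k^Tw_k,\\
z_{k+1}&=z_{k+1/2}-\eta_kF(z_{k+1/2})+\delta_kG_k^Tw_k,\\
\delta_{k+1}&=(1-\mu\eta_k/4)\,\delta_k.
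\end{aligned}\tag{5}$$

If $F(z_k)=0$, a fixed unit vector replaces it in the formula for $w_k$. The iterate is updated in place, and only $r+O(1)$ other problem-dependent numbers are retained.

### C. Key Properties and Related Algorithms

**Differences with randomized extragradient methods.** Variance-reduced and compressed methods [9], [10] also use steps proportional to the square root of a sampling ratio. They save computation or communication, but keep a full reference point. Block operator extrapolation [11] moves one block per step, and its iteration bound grows at least linearly with the number of blocks. In (4), every coordinate takes an exact gradient step and only the friction is sampled.

**Differences with slingshot step sizes.** Shugart and Altschuler [7] accelerate GDA without memory by using the known partition $z=(x,y)$. They observe that this device is unavailable for general monotone operators, where scalar step sizes fail. Theorem 4 also covers every other choice of matrix step sizes, including random partitions.

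**Differences with earlier lower bounds.** The bounds of [4], [5], [8] use span conditions or stationary recursions on whole vectors. The memory–query bounds of [12] cover general algorithms, but concern nonsmooth convex minimization and superlinear memory.

**Borrowed tools.** Our proofs draw on the volume counting of data-rate theorems [13], the minor expansions of finite free probability [14], and Gaussian smoothing [15]. Potential theory is a classical tool for polynomial methods and is applied to games in [8].

## IV. Convergence Analysis

### A. Upper Bounds

**Theorem 1** *(Sketched DGDA, affine case).* Let $F$ be affine and satisfy Assumption 1, and let $1\le r\le d$. With $h=\sqrt p/(4L)$, method (4) satisfies
$$\mathbb EV_k\le10\Big(1-\frac{1}{8\kappa}\sqrt{\frac rd}\Big)^{k-j}V_j$$
from every starting time $j$ and every deterministic starting state.

*Proof:* See Appendix A.

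**Theorem 2** *(Dry-friction DGDA, nonlinear case).* Let Assumption 1 hold, with $1\le r\le d$, $F(z_0)\ne0$ and $0<\varepsilon\le1$. Stop (5) at the first index $\nu$ with $\delta_\nu\le\varepsilon\delta_0/(14\kappa)$. Then
$$\mathbb E\nu\le430\,\kappa\sqrt{\frac dr}\,\log\frac{14\kappa}{\varepsilon},\qquad \mathbb E\|z_\nu-z^*\|^2\le\varepsilon^2\|z_0-z^*\|^2.$$

*Proof:* See Appendix B.

Each iteration of (5) uses two evaluations of $F$, and no differentiability is needed. The method is not linear, so the lower bounds below do not apply to it.

### B. Lower Bound for Methods of GDA Type

For $d=2n$ and $x,y\in\mathbb R^n$, consider the SCSC quadratics
$$f_\zeta(x,y)=\frac\mu2\|x\|^2+\zeta\,x^Ty-\frac\mu2\|y\|^2,\qquad |\zeta|\le\sqrt{L^2-\mu^2}.\tag{6}$$
Recall that $\Gamma=\max\{\kappa^{-2},\kappa^{-1}\sqrt{r/d}\}$.

**Theorem 3** *(Lower bound, common step size).* Let $d$ be even and $\kappa\ge2$. If a method of GDA type and order $r$ has rate $\alpha$ with constant $C$ on the family (6), then
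$$1-\alpha\le K\log(2C)\,\Gamma,$$
where $K$ is an absolute constant.

*Proof:* See Appendix D.

The bound holds in every even dimension. Even an overshoot polynomial in $d$ and $\kappa$ can gain only a logarithmic factor.

### C. Lower Bound for All Linear Methods

With matrix gains, the method must not know the planes of rotation. We use the operators
$$F(z)=(\mu I+\zeta J)z,\qquad J^T=-J,\quad J^TJ=I,\quad |\zeta|\le\sqrt{L^2-\mu^2}.\tag{7}$$
These are the problems (6) in unknown orthonormal coordinates. They are also $d$-player games with pairwise zero-sum interactions.

**Theorem 4** *(Lower bound, arbitrary matrix gains).* Let $d\ge4$ be even and $\kappa\ge2$. Suppose that a linear method of order $r$ has rate $\alpha$ with constant $C$ on the family (7). There is a constant $K_C$, depending only on $C$, such that:

(i) With $q=\max\{r/d,\ d^{-1/4}\}$,
$$\alpha\ge(1-\kappa^{-2})\exp\big(-K_C\,q\log(2/q)\big).$$

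(ii) If $d\ge\kappa^8$, then $1-\alpha\le K_C\,\Gamma\log\kappa$.

*Proof:* See Appendix E.

For fixed $\kappa$ and $C$, part (i) gives $\alpha\ge1-\kappa^{-2}-o(1)$ when $d\to\infty$ and $r=o(d)$. In this regime, no linear method improves even the constant in the rate of GDA.

**Corollary 5** *(Memory–rate trade-off).* Fix $C\ge10$, and let $d$ be even and $\kappa\ge2$. Among methods of GDA type and order $r$ with constant $C$, the supremum of $1-\alpha$ is $\Theta(\Gamma)$. This holds both on SCSC quadratics and on all affine operators satisfying Assumption 1. On the latter class, if $d\ge\kappa^8$, the supremum over all linear methods of order $r$ with constant $C$ lies between $\Gamma/8$ and $K_C\Gamma\log\kappa$.

*Proof:* The better of GDA and (4) achieves $1-\alpha\ge\Gamma/8$. Theorems 3 and 4 give the reverse bounds. ∎

## V. Conclusion and Future Work

Within the linear model studied here, the state augmentation of DGDA can be reduced at a square-root cost in speed. For a common step size this cost is unavoidable. The order of the rate starts to improve at $r\approx d/\kappa^2$, and reaches that of DGDA only when $r$ is proportional to $d$.

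We do not know whether the factor $\log\kappa$ in Theorem 4 is necessary, or whether a very large overshoot can help. Lower bounds for nonlinear controllers such as (5) also remain open.

## Appendix

Throughout, we rescale $F$ so that $L=1$ and $\mu=1/\kappa$.

### A. Proof of Theorem 1

Translate so that $F(z)=Mz$. Put $g_k=Mz_k$, $v_k=S_{k-1}^Tw_k$ and $c_k=z_k+v_k$. Then $\|v_k\|=\|w_k\|$ and $c_{k+1}=c_k-hg_k$.

Fix $k\ge j+1$, and let $\mathbb E'$ denote expectation conditional on $(S_i)_{i\le k-2}$. This conditioning determines $z_{k-1}$, $v_{k-1}$ and $c_k$. Moreover,
$$\mathbb E'v_k=hg_{k-1},\qquad p\,\mathbb E'\|v_k\|^2=h^2\|g_{k-1}\|^2.$$
Let $\bar z=\mathbb E'z_k=c_k-hg_{k-1}$. Since $\mathbb E'g_k=M\bar z$,
$$\mathbb E'\langle g_k,c_k\rangle\ge\mu\|\bar z\|^2+h\,\mathbb E'\langle g_k,g_{k-1}\rangle.$$
Expanding $\|c_{k+1}\|^2$ therefore gives
$$\mathbb E'\|c_{k+1}\|^2\le\|c_k\|^2-2h\mu\|\bar z\|^2+h^2\,\mathbb E'\|g_k-g_{k-1}\|^2-p\,\mathbb E'\|v_k\|^2.\tag{8}$$

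We have $z_k-z_{k-1}=v_{k-1}-(hg_{k-1}+v_k)$ and $\mathbb E'\|hg_{k-1}+v_k\|^2\le4\,\mathbb E'\|v_k\|^2$. As $h^2=p/16$,
$$h^2\,\mathbb E'\|g_k-g_{k-1}\|^2\le\tfrac p8\|v_{k-1}\|^2+\tfrac p2\,\mathbb E'\|v_k\|^2.$$
Also $2\|\bar z\|^2\ge\|\bar z\|^2\ge\frac12\|c_k\|^2-p\,\mathbb E'\|v_k\|^2$, and $h\mu\le\frac14$.

Set $\Psi_k=\|c_k\|^2+\frac p4\|v_{k-1}\|^2$ and $\alpha=1-h\mu/2\ge\frac78$. Substituting the last two bounds into (8) yields $\mathbb E'\Psi_{k+1}\le\alpha\Psi_k$.

Since $\|c_{j+1}\|\le\frac54\|z_j\|+\|w_j\|$, we have $\Psi_{j+1}\le3V_j$. Also $\|c_j\|^2\le2V_j$. Hence $\mathbb E\|c_k\|^2\le4\alpha^{k-j}V_j$ for all $k\ge j$. Next,
$$\mathbb E\|v_{k+1}\|^2\le\tfrac1{16}\mathbb E\|z_k\|^2\le\tfrac18\big(\mathbb E\|c_k\|^2+\mathbb E\|v_k\|^2\big),$$
so $\mathbb E\|v_k\|^2\le\alpha^{k-j}V_j$ by induction. Minkowski's inequality gives $\mathbb E\|z_k\|^2\le9\alpha^{k-j}V_j$. Adding the last two estimates proves the theorem. ∎

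### B. Proof of Theorem 2

We compare the iterates with a proximal point sequence for a smoothed operator. This sequence is used only in the analysis.

*Step 1: the reference sequence.* Let $N\sim\mathcal N(0,I/d)$ and $F_\delta(z)=\mathbb EF(z-\delta N)$. Each $F_\delta$ satisfies Assumption 1, and $\|F_\delta(z)-F_{\delta'}(z)\|\le|\delta-\delta'|$. Define
$$\bar z_0=z_0,\qquad \bar z_{k+1}=\bar z_k-\eta_kv_k,\qquad v_k=F_{\delta_k}(\bar z_{k+1}).$$
The implicit step has a unique solution because $F_{\delta_k}$ is monotone and continuous.

Write $x_k=\mu\eta_k\le\frac14$. Strong monotonicity gives $\|v_k\|\le\|F_{\delta_k}(\bar z_k)\|/(1+x_k)$. We have $\|F_{\delta_0}(z_0)\|\le2\delta_0$, and $\frac2{1+x}+\frac x4\le2(1-\frac x4)$ for $0\le x\le\frac14$. By induction,
$$\|F_{\delta_k}(\bar z_k)\|\le2\delta_k,\qquad \|v_k\|\le2\delta_k.\tag{9}$$

*Step 2: a coupling.* Condition on $G_0,\dots,G_{k-1}$. Drop the index $k$ and mark the next iterate by $+$. The quantities $\eta,\delta^+,\bar z^+,v$ are now fixed.

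Write $F(z)=gu$, where $g\ge0$ and $u$ is the unit vector used to define $w$. Then
$$G^Tw=\|Gu\|\,u+N_\perp,$$
where $N_\perp\sim\mathcal N(0,(I-uu^T)/d)$ is independent of $Gu$. Take an independent $\gamma\sim\mathcal N(0,1/d)$, and set $N=N_\perp+\gamma u$ and $\chi=\|Gu\|-\gamma$. Then $N\sim\mathcal N(0,I/d)$ and
$$G^Tw=N+\chi u,\qquad \mathbb E\chi\ge\tfrac34\sqrt p,\qquad \mathbb E\chi^2\le2p,\qquad \mathbb E\|G^Tw\|^2\le2.$$
The bound on $\mathbb E\chi$ follows from $\|Gu\|\ge\|Gu\|_1/\sqrt r$.

*Step 3: a dissipation inequality.* Let $e=z-\bar z$ and $\hat F=F(z-\delta G^Tw)$. Since $e^+=e-\eta(\hat F-v)$,
$$\|e^+\|^2=\|e\|^2-2\eta\langle\hat F-v,\ e+\eta v\rangle+\eta^2(\|\hat F\|^2-\|v\|^2).\tag{10}$$
Put $Y=\hat F-F(\bar z^+-\delta N)$, so that $\mathbb EY=\mathbb E\hat F-v$. The two arguments of $F$ differ by $e+\eta v-\delta\chi u$. Strong monotonicity gives
$$\mathbb E\langle\hat F-v,\ e+\eta v\rangle\ge\delta\,\mathbb E[\chi\langle Y,u\rangle]+\mu\,\mathbb E\|e+\eta v-\delta\chi u\|^2.$$

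By (9) and the Lipschitz property, $\mathbb E\|F(\bar z^+-\delta N)\|^2\le\|v\|^2+\delta^2\le5\delta^2$. Also $\mathbb E\|\hat F-gu\|^2\le2\delta^2$. Cauchy–Schwarz then gives
$$\mathbb E[\chi\langle Y,u\rangle]\ge\tfrac34\sqrt p\,g-6\sqrt p\,\delta.$$
Since $\eta\le\sqrt p/4$, we have $\mathbb E\|\eta v-\delta\chi u\|^2\le4p\delta^2$. Hence
$$\mu\,\mathbb E\|e+\eta v-\delta\chi u\|^2\ge\tfrac\mu2\|e\|^2-4\sqrt p\,\delta^2.$$
Finally, $\eta(g+\delta)=\sqrt p\,\delta/4$ implies
$$\eta^2\,\mathbb E\|\hat F\|^2\le\eta^2(2g^2+4\delta^2)\le\eta\sqrt p\,\delta\,(g/2+\delta).$$
Inserting these bounds into (10),
$$\begin{aligned}\mathbb E\|e^+\|^2&\le(1-x)\|e\|^2-\eta\sqrt p\,\delta\,(g-21\delta)\\&=(1-x)\|e\|^2-\tfrac p4\delta^2+22\eta\sqrt p\,\delta^2.\end{aligned}$$
Divide by $(\delta^+)^2=(1-x/4)^2\delta^2$. The ratio $U=\|e\|^2/\delta^2$ satisfies
$$\mathbb EU^+\le(1-x/2)\,U-\tfrac p4+26\eta\sqrt p.\tag{11}$$

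*Step 4: stopping.* Let $\delta_*=\varepsilon\delta_0/(14\kappa)$. The update of $\delta_k$ implies, on every path,
$$\sum_{k<\nu}\eta_k\le4\kappa\log(14\kappa/\varepsilon)+\tfrac14.$$
Sum (11) over $k<\min(\nu,t)$, use $U_0=0$ and $U_k\ge0$, and let $t\to\infty$. This gives $\mathbb E\nu\le104\,p^{-1/2}\big(4\kappa\log(14\kappa/\varepsilon)+\frac14\big)$, which implies the first claim.

By (11), $(U_k-104\kappa\sqrt p)/\delta_k$ is a supermartingale with negative initial value. Moreover, $\delta_k\ge\frac{15}{16}\delta_*$ for $k\le\nu$, and $\delta_\nu\le\delta_*$. Optional stopping at $\min(\nu,t)$ and Fatou's lemma give $\mathbb EU_\nu\le111\kappa$. Hence $\mathbb E\|e_\nu\|^2\le(11\kappa\delta_*)^2$.

By (9), $\|\bar z_\nu-z^*\|\le\kappa\|F(\bar z_\nu)\|\le3\kappa\delta_*$. Therefore
$$(\mathbb E\|z_\nu-z^*\|^2)^{1/2}\le14\kappa\delta_*=\varepsilon\delta_0\le\varepsilon\|z_0-z^*\|.\qquad∎$$

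### C. Preliminaries for the Lower Bounds

Let $d=2n$, $\sigma=\sqrt{1-\mu^2}\ge\sqrt3/2$, and $a=\log(1/\alpha)\ge1-\alpha$. For a matrix $A$, write
$$|A|=\|A\|_F/\sqrt d,\qquad \tau(A)=\operatorname{tr}(A)/d.$$
Its singular values are $s_1(A)\ge s_2(A)\ge\cdots$, and $\|A\|_*$ is their sum. We use three standard facts [16]:

- If $\operatorname{rank}(A-B)\le b$, then $s_{i+b}(A)\le s_i(B)$.
- Passing to a submatrix does not increase any $s_i$.
- $\sum_i|s_i(A)-s_i(B)|\le\|A-B\|_*$.

For $F(z)=Mz$, recursion (1) has the transition matrices
$$T_k(M)=\begin{bmatrix}I-P_kM&E_k\\B_kM&D_k\end{bmatrix}.$$
For a window $W$ of $\ell$ consecutive times, let $T_W(M)$ be their ordered product, and let $\Phi_W(M)$ be its upper left $d\times d$ block. Summing (2) over an orthonormal basis of starting states gives, for every $M$ in the class,
$$\mathbb E|T_W(M)|^2\le2C\alpha^\ell.\tag{12}$$

The family (6) corresponds to
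$$M_\zeta=\mu I+\zeta J_0,\qquad J_0=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \zeta\in[-\sigma,\sigma].$$
We also evaluate these matrices at complex $\zeta$. The kernel of $M_{i\mu}$ has dimension $n$, and its orthogonal projector is $\Pi=(I-iJ_0)/2$. Directly from the form of $T_k$,
$$T_W(M_{i\mu})\begin{bmatrix}v\\0\end{bmatrix}=\begin{bmatrix}v\\0\end{bmatrix}\qquad\text{for all }v\in\ker M_{i\mu}.\tag{13}$$

**Lemma 6.** Suppose that a linear method has rate $\alpha$ with constant $C$ on (6). Let $W$ have length $\ell$, and put $X_W=I-\Phi_W(\mu I)$. Then:

(a) $\mathbb E|T_W(M_\zeta)|^2\le2C\alpha^\ell e^{2\ell|\zeta|/\sigma}$ for all $\zeta\in\mathbb C$.

(b) $a\le2\mu/\sigma$.

(c) If $\ell\mu\le1$, then $\mathbb E|X_W|^2\le KC\ell^2\mu^2$, with $K$ absolute.

*Proof:* Bernstein's inequality [17] states that a polynomial of degree at most $\ell$, bounded by one on $[-1,1]$, has modulus at most $(|x|+\sqrt{1+|x|^2})^\ell\le e^{\ell|x|}$ at $x\in\mathbb C$. By applying linear functionals, it extends to polynomials with values in a Hilbert space. Apply it to $\zeta\mapsto T_W(M_\zeta)$ with the norm $(\mathbb E|\cdot|^2)^{1/2}$. Together with (12), this proves (a).

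By (13), $|T_W(M_{i\mu})|^2\ge\frac12$. Letting $\ell\to\infty$ in (a) proves (b).

By (a) and the Schwarz lemma on the disc $|\zeta|\le1/\ell$,
$$\mathbb E|\Phi_W(M_{i\mu})-\Phi_W(M_0)|^2\le KC\ell^2\mu^2.$$
By (13), $X_W\Pi=(\Phi_W(M_{i\mu})-\Phi_W(M_0))\Pi$. Since $X_W$ is real and $\overline\Pi=I-\Pi$, we have $|X_W|^2=2|X_W\Pi|^2$. This proves (c). ∎

### D. Proof of Theorem 3

Here $K$ denotes absolute constants. Let $q=\max\{p,\mu^2\}$, so that $\Gamma=\mu\sqrt q$. If $q>1/6$, Lemma 6(b) proves the claim. Assume $q\le1/6$, and set $\ell=\lfloor1/(6q)\rfloor\ge1/(12q)$. Then $3r\ell\le n$.

*Step 1: fast rotation forces small steps.* The matrix $T_k(M)$ differs from $\operatorname{diag}(I-\eta_kM,0)$ by rank at most $3r$. Over a window $W$ of length $\ell$, the corresponding products differ by rank at most $n$.

The matrix $I-\eta_kM_\sigma$ is $(\sigma^2+(\eta_k-\mu)^2)^{1/2}$ times an orthogonal matrix. Thus at least $n$ singular values of $T_W(M_\sigma)$ are no smaller than the product of these factors. By (12),
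$$\mathbb E\prod_{k\in W}\big(\sigma^2+(\eta_k-\mu)^2\big)\le4C.$$
Put $b_k=\log(1+(\eta_k-\mu)^2)$. Each factor is at least $\sigma^2e^{b_k}$, so Jensen's inequality gives
$$\frac1\ell\sum_{k\in W}\mathbb Eb_k\le\frac{\log4C}{\ell}+\log\sigma^{-2}\le Kq\log(2C).$$
Considering $|\eta_k-\mu|\le1$ and $|\eta_k-\mu|>1$ separately shows that $\log(1+|\eta_k-\mu|)\le\sqrt{2b_k}+b_k$. Since $\mu\le\sqrt q$, another use of Jensen's inequality gives
$$\frac1\ell\sum_{k\in W}\mathbb E\log(1+2|\eta_k|)\le K\sqrt q\,\log(2C).\tag{14}$$

*Step 2: small steps force a slow rate.* Let $\Lambda(A)=\sum_{i\le n}\log s_i(A)$. This is the logarithm of the norm of the $n$-th exterior power of $A$. It is therefore subadditive under products, and subharmonic along holomorphic matrix families.

Let $W$ now have length $N$, a multiple of $\ell$, and put $u(\zeta)=\Lambda(T_W(M_\zeta))$. We estimate $u$ on the boundary of the upper half-disc of radius $\sigma$.

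On the segment $[-\sigma,\sigma]$, the AM–GM inequality, Jensen's inequality and (12) give
$$\mathbb Eu(\zeta)\le\tfrac n2(\log4C-aN).$$

On the arc $|\zeta|=\sigma$, all but the largest $3r$ singular values of $T_k(M_\zeta)$ are at most $1+2|\eta_k|$. By Lemma 6(a) for one step and AM–GM, the expected logarithm of the product of the largest $3r$ is at most
$$\tfrac{3r}2\log(5C/p)\le Kn\sqrt q\,\log(2C).$$
This term is absent if $r=0$. Subadditivity and (14) now give, on the arc,
$$\mathbb Eu(\zeta)\le KnN\sqrt q\,\log(2C).$$

A subharmonic function is bounded at an interior point by its boundary average under harmonic measure [17]. The harmonic measure of the arc, seen from $i\mu$, is
$$\omega=\tfrac4\pi\arctan(\mu/\sigma)\le\tfrac43\mu\le\tfrac23.$$
By (13), $u(i\mu)\ge0$ on every path. Taking expectations,
$$0\le(1-\omega)\tfrac n2(\log4C-aN)+\omega KnN\sqrt q\,\log(2C).$$
Divide by $nN$ and let $N\to\infty$. We obtain $a\le K\mu\sqrt q\,\log(2C)$. ∎

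### E. Proof of Theorem 4

For a real $d\times d$ matrix $A$, define the regularized volume growth
$$H_t(A)=\frac1d\log\det(A^TA+t^2I).$$
The function $s\mapsto\log(s^2+t^2)$ is $1/t$-Lipschitz, so
$$|H_t(A)-H_t(B)|\le\frac{\|A-B\|_*}{td}.\tag{15}$$

The first lemma shows that a stable system with few added states can sustain little volume growth.

**Lemma 7.** Let $0<q\le1$, $r\le qd$, $m=\lceil1/q\rceil$ and $1\le\beta\le4$. Let $R_1,\dots,R_m$ be random real square matrices of size $d+r$, with upper left $d\times d$ blocks $A_1,\dots,A_m$. Suppose that $\mathbb E|R_k\cdots R_{j+1}|^2\le2C\beta^{-2(k-j)}$ for $0\le j\le k\le m$. Then
$$2\log\beta+\frac1m\sum_{k=1}^m\mathbb EH_{q/4}(A_k)\le K_C\,q\log(2/q).$$

*Proof:* Define $\Sigma_0=I$ and $\Sigma_k=\beta^2R_k\Sigma_{k-1}R_k^T+I$. The hypothesis gives $\mathbb E\operatorname{tr}\Sigma_k\le2Cd(k+1)$.

Put $Y_k=\Sigma_{k-1}^{-1}+\beta^2R_k^TR_k$. Sylvester's determinant identity gives $\det\Sigma_k=\det\Sigma_{k-1}\det Y_k$. Since $Y_k^{-1}\preceq\Sigma_{k-1}$,
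$$\log\det(\beta^2R_k^TR_k+q^2I)\le\log\det(Y_k+q^2I)\le\log\det Y_k+q^2\operatorname{tr}\Sigma_{k-1}.$$
Sum over $k$, and bound $\mathbb E\log\det\Sigma_m$ by AM–GM and Jensen's inequality:
$$\sum_{k=1}^m\mathbb E\log\det(\beta^2R_k^TR_k+q^2I)\le2d\log\big(2C(m+1)\big)+2Cdq^2m^2.$$
On the other hand, $s_i(R_k)\ge s_i(A_k)$ for $i\le d$, so
$$\log\det(\beta^2R_k^TR_k+q^2I)\ge d\big(2\log\beta+H_{q/4}(A_k)\big)-2qd\log(1/q).$$
Combine these bounds, divide by $md$, and use $1/q\le m\le2/q$. ∎

The second lemma shows that, under a random rotation, a gain with nonzero trace creates volume.

**Lemma 8.** Let $d=2n\ge4$ and $J=UJ_0U^T$, with $U$ Haar distributed on $O(d)$. There are absolute constants $c,K>0$ such that, for every real $d\times d$ matrix $Q$ and $1/(4\sqrt d)\le t\le1$,
$$\mathbb E_JH_t(J+Q)\ge c\,\frac{\tau(Q)^2}{1+|Q|^2}-K\,\frac{1+|Q|}{t\sqrt d}.$$

*Proof:* *Pairing the real eigenvalues.* The matrix $Q$ has an even number of real eigenvalues. Sort them and group them in consecutive pairs. In a real Schur form of $Q$, replace both members of each pair by their mean. The resulting matrix $Q'$, with eigenvalues $\lambda_i$, satisfies
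$$\|Q-Q'\|_*\le2\sqrt d\,|Q|,\qquad \sum_i\lambda_i=d\,\tau(Q),\qquad \sum_i|\lambda_i|^2\le d\,|Q|^2.\tag{16}$$
Its real eigenvalues have even multiplicity. Hence the trigonometric polynomial
$$\psi(\theta)=\det(\cos\theta\,I+\sin\theta\,Q')$$
is nonnegative.

*The expected determinant.* Expand $\det(J+Q')$ in products of minors of $J$ and complementary minors of $Q'$. The law of $J$ is invariant under conjugation by diagonal sign matrices, so its nonprincipal minors have mean zero. Its principal minors of odd size vanish. By permutation invariance and $\det(xI+J)=(x^2+1)^n$, each principal minor of size $2j$ has mean $\binom nj/\binom{2n}{2j}$.

This ratio is unchanged when $j$ is replaced by $n-j$. Writing $e_{2j}$ for the elementary symmetric polynomials, we get
$$\mathbb E\det(J+Q')=\sum_{j=0}^n\frac{\binom nj}{\binom{2n}{2j}}\,e_{2j}(\lambda)=\frac{\int_0^{2\pi}\psi(\theta)\,d\theta}{\int_0^{2\pi}\cos^d\theta\,d\theta}.$$
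The second equality follows from
$$\frac1{2\pi}\int_0^{2\pi}\cos^{2n-2j}\theta\,\sin^{2j}\theta\,d\theta=\frac{(2j)!\,(2n-2j)!}{4^n\,j!\,(n-j)!\,n!}.$$
Since $\psi\ge0$, each of its at most $2d+1$ Fourier coefficients is bounded in modulus by its mean. Thus
$$\mathbb E\det(J+Q')\ge\frac{\max\psi}{2d+1}.\tag{17}$$

*The maximum of $\psi$.* With $x=\tan\theta$,
$$\log\psi=\sum_i\log|1+x\lambda_i|-\tfrac d2\log(1+x^2).$$
For all $w\in\mathbb C$,
$$\int_0^1\log|1+sw|\,ds\ge\tfrac12\operatorname{Re}w-K|w|^2.$$
For $|w|\le\frac12$ this follows from the Taylor series. For $|w|>\frac12$ it holds because the integral is at least $-1-2\log2$.

Average $\log\psi$ over $x=sb$, $0\le s\le1$, for a real number $b$. By (16),
$$\log\max\psi\ge d\big(\tfrac12\tau(Q)\,b-K(1+|Q|^2)\,b^2\big).$$
Optimizing over $b$ gives
$$\log\max\psi\ge c\,d\,\frac{\tau(Q)^2}{1+|Q|^2}.\tag{18}$$

*Concentration.* We use the following consequence of the logarithmic Sobolev inequality on $SO(d)$ [18, Ch. 5]. If $\varphi$ is $A$-Lipschitz in the Frobenius norm, then $\log\mathbb Ee^{\varphi}\le\mathbb E\varphi+KA^2/d$. By translation, the same holds on the other component of $O(d)$.

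By (15), the function $\varphi(U)=\frac d2H_t(UJ_0U^T+Q')$ is $\sqrt d/t$-Lipschitz. Multiplying $U$ on the left by a reflection exchanges the two components and changes $J$ by at most $4$ in trace norm. The means of $\varphi$ on the two components therefore differ by at most $2/t$. Since $e^\varphi\ge|\det(J+Q')|$, we conclude that on $O(d)$,
$$\mathbb E\varphi\ge\log\mathbb E\det(J+Q')-K/t^2.$$
Insert (17) and (18), and return from $Q'$ to $Q$ using (15) and (16). The error terms are constant multiples of $\log(2d+1)/d$, $1/(t^2d)$ and $|Q|/(t\sqrt d)$. In the stated range of $t$, each is at most $K(1+|Q|)/(t\sqrt d)$. ∎

We now prove the theorem. From here on, $K$ denotes constants that depend only on $C$.

*Step 1: the volume balance.* Let $\max\{p,d^{-1/4}\}\le q\le1$ and $m=\lceil1/q\rceil$. The matrix $M=\mu I+\sigma J$ is orthogonal, and
$$I-P_kM=-\sigma(J+Q_k)M,\qquad Q_k=(P_k-\mu I)/\sigma.$$
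Hence $H_t(I-P_kM)\ge\log\sigma^2+H_t(J+Q_k)$. Also, (12) for one step gives $\mathbb E|Q_k|^2\le K$.

For each $J$, apply Lemma 7 to any $m$ consecutive matrices $T_k(M)$ with $\beta=e^{a/2}$. Lemma 6(b) ensures $\beta\le4$. Then average over $J$, drawn independently of the method, and apply Lemma 8 with $t=q/4$. Since $1/(q\sqrt d)\le q$, we obtain
$$a+\log\sigma^2+\frac cm\sum_k\mathbb E\,\frac{\tau(Q_k)^2}{1+|Q_k|^2}\le Kq\log(2/q).\tag{19}$$
Dropping the sum proves part (i).

For part (ii), take $q=\max\{p,\mu^2\}$. This choice is allowed because $d\ge\kappa^8$. It gives $\log(2/q)\le3\log\kappa$ and $\log\sigma^{-2}\le2q$. By (19), Cauchy–Schwarz and $\tau(P_k)=\mu+\sigma\tau(Q_k)$, any $m$ consecutive steps satisfy
$$\frac1m\sum_k\mathbb E|\tau(P_k)|\le K\sqrt{q\log\kappa}.\tag{20}$$

*Step 2: progress on the slow problem $M=\mu I$.* Let $\ell$ be the largest power of two with $\ell\mu\le\sqrt q$. It exists because $\mu\le\sqrt q$.

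Split a window $W$ of even length $b\le\ell$ into an earlier half $W'$ and a later half $W''$. Only $r$ added states pass between the halves, so
$$\Phi_W=\Phi_{W''}\Phi_{W'}+R,\qquad \operatorname{rank}R\le r.$$
Put $Z=X_{W'}+X_{W''}-X_W$, so that $Z=X_{W''}X_{W'}+R$. Let $\Pi_R$ be the orthogonal projector onto the range of $R$. Then
$$\tau(Z)=\tau(\Pi_RZ)+\tau\big((I-\Pi_R)X_{W''}X_{W'}\big),$$
and hence $|\tau(Z)|\le\sqrt q\,|Z|+|X_{W'}||X_{W''}|$. Lemma 6(c) gives
$$\mathbb E|\tau(Z)|\le K(\sqrt q\,b\mu+b^2\mu^2)\le K\sqrt q\,b\mu.$$
For a single step, $X_{\{k\}}=\mu P_k$. Summing over the $\log_2\ell\le\log_2\kappa$ levels of the dyadic splitting, every window of length $\ell$ satisfies
$$\mathbb E\tau(X_W)\le\mu\sum_{k\in W}\mathbb E|\tau(P_k)|+K\sqrt q\,\ell\mu\log\kappa.$$
Take $m$ consecutive windows $W_1,\dots,W_m$ of length $\ell$. Their union splits into $\ell$ runs of $m$ steps, and (20) applies to each run. Since $\ell\mu\le\sqrt q$,
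$$\frac1m\sum_{j=1}^m\mathbb E\tau(X_{W_j})\le Kq\log\kappa,\qquad \mathbb E|X_{W_j}|^2\le Kq.\tag{21}$$

*Step 3: the rate.* For $s\ge0$ and $0<t\le\frac14$,
$$\log(s^2+t^2)\ge2(s-1)-8\log(1/t)\,(s-1)^2.$$
For $s\ge\frac12$ this follows from $\log s\ge(s-1)-(s-1)^2$. For $s<\frac12$ the right side is at most $\log t^2$.

For a real matrix $\Phi=I-X$, we have $\sum_is_i(\Phi)\ge\operatorname{tr}\Phi$, and hence $\sum_i(s_i(\Phi)-1)^2\le\|X\|_F^2$. It follows that
$$H_t(I-X)\ge-2\tau(X)-8\log(1/t)\,|X|^2.\tag{22}$$

Apply Lemma 7 to the matrices $T_{W_j}(\mu I)$ with $\beta=e^{a\ell/2}$. By Lemma 6(b), $\beta\le e^{1/\sigma}\le4$. Together with (21) and (22), the lemma gives
$$a\ell\le Kq\log\kappa.$$
Since $\ell>\sqrt q/(2\mu)$, we conclude that $1-\alpha\le a\le K\mu\sqrt q\,\log\kappa=K\,\Gamma\log\kappa$. ∎
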